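# The Euclidean Affinity Score Makes Many Experts Learnable: Sharp Sample Complexity for Mixture-of-Experts Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham et al. recently proposed replacing the inner product in the gate of a mixture-of-experts (MoE) classifier by a Euclidean distance. Their analysis keeps the number of experts fixed. We determine the effect of this replacement when the number of experts is of order $k\to\infty$, in any fixed dimension $d\ge2$. Under an inner product score, or any other analytic score, estimating multinomial logistic experts to constant accuracy takes $\exp(ck^{1/d})$ samples, even if the gate is known. Under a Euclidean score with evenly spread centers, estimating every expert to accuracy $\varepsilon$ on its own Voronoi cell has minimax sample complexity
$$\Theta\big(k^{5+4/d}\,\varepsilon^{-2}\log k\big).$$
The lower bound holds for the sigmoid gate with constant experts. The upper bound is attained in polynomial time, allows arbitrary smooth experts and an unknown link function, and tolerates the optimal amount of misspecification. Recovering all parameters of multinomial logistic experts takes $\Theta(k^{5+6/d}\varepsilon^{-2}\log k)$ samples.

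## 1 Introduction

A mixture of experts [10] averages several predictors with input-dependent weights. A basic statistical question is how much data is needed to recover the individual experts, and how the answer depends on the gate. The question is delicate in classification. An average of categorical distributions is again categorical, so the label distribution at a given input does not reveal its components.

Pham et al. [18] studied multinomial logistic experts under a sigmoid gate with temperature $\tau$. They concluded that the inner product score $(\alpha^\top x+\beta)/\tau$ has exponential sample complexity, whereas the Euclidean score $(\|\alpha-x\|+\beta)/\tau$ has polynomial sample complexity. Three questions remain.

First, their lower bound uses a sequence that rescales $(\alpha,\beta,\tau)$ jointly. This changes neither the density nor the experts, so it does not decide whether the *experts* are harder to learn under the inner product. Second, the constants in their upper bounds depend on the true model in an unspecified way. The cost of having many experts, as modern architectures do [5], is therefore unknown. Third, they leave open both neural network experts and misspecification.

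**Contributions.** We show that the two scores are exponentially separated in the number of experts, and we find the exact cost on the Euclidean side.

*Inner product score.* Every analytic gate needs $\exp(ck^{1/d})$ samples, near every choice of multinomial logistic experts (Section 3).

*Euclidean score.* The minimax sample complexity is of order $k^{5+4/d}\varepsilon^{-2}\log k$, and a linear program attains it (Sections 4.1 and 4.2). No parametric form is needed for the experts or the gate. This holds although every expert has weight of order $1/k$ at every input, so that no expert is ever observed alone.

*Parametric experts.* Multinomial logistic experts and analytic neural networks can be recovered on the whole input space at polynomial cost (Section 4.3).

Section 5 discusses implications and limitations. All proofs are in the appendices.

**Table 1.** Sample complexity with order $k$ experts and accuracy $\varepsilon$, in the ranges stated in the theorems.

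| Score | Experts | Target | Samples | Theorems |
|---|---|---|---|---|
| Inner product, known | logistic | each expert at one input | $\gtrsim\exp(ck^{1/d})$ | 1 |
| Euclidean, unknown | logistic, or any smooth | each expert on its cell | $\asymp k^{5+4/d}\varepsilon^{-2}\log k$ | 2, 3 |
| Euclidean, unknown | logistic | all expert parameters | $\asymp k^{5+6/d}\varepsilon^{-2}\log k$ | 4 |
| Euclidean, unknown | analytic networks | each expert everywhere | $\le(k/\varepsilon)^C$ | 4 |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\langle y\rangle:=1+\|y\|$, and $\sigma(t):=1/(1+e^{-t})$. Standard basis vectors are $e_1,e_2,\dots$, and $y^{(u)}$ is the $u$-th coordinate of $y$. Positive constants $c,C$, and those implicit in $\mathcal O$ and $\asymp$, may change from line to line. They depend only on the fixed quantities $d,K,s,M,L$ introduced below, unless stated otherwise.

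## 2 Related Work

Convergence rates for MoE classifiers were studied under the softmax gate in [15], under the sigmoid gate in [18], and for contaminated models in [20]. For regression, [16] treats normalized sigmoid gates and [17] treats sparse routing. The Laplace gate of [9] is an earlier distance-based gate, proposed to improve over-specified rates. These rates concern a fixed number of parametric experts. Oracle inequalities such as [8] concern prediction, and the moment method of [12] concerns regression with Gaussian inputs.

Exponential lower bounds in the number of components are known for Gaussian mixtures [14]. The exponent $k^{1/d}$ appears in Anderson et al. [2], and our Theorem 1 is an analogue of their result. That rough kernels are easier to invert than analytic ones is classical in deconvolution [7]. Kinks are used for identification in regression kink designs [4], and covariate variation is used to identify nonparametric mixtures in [11].

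Our problem differs from deconvolution because the linear signal gives only the product of a gate weight and an expert's deviation from the mixture. We separate the two factors using the second-order interaction between different centers. The proof borrows the fact that the distance function is a fundamental solution of a power of the Laplacian, as in spline theory [6], and a blow-up argument in the style of [19].

## 3 Inner Product Affinity Score

**Problem setup.** Fix $d\ge2$ and $K\ge2$, and let $\mathcal X:=[-2,2]^d$. We observe i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\{1,\dots,K\}$, $i\le n$. The vector of conditional class probabilities is
$$p(x)=\frac{\sum_{j=1}^{k^*}w_j(x)f_j(x)}{\sum_{j=1}^{k^*}w_j(x)}.\tag{1}$$
The $w_j$ are positive *gating functions*, and the *experts* $f_j$ take values in the probability simplex. An expert is *multinomial logistic* if $f_j(x)=\mathrm{softmax}(a_j^\top x+b_j)$, with the last logit set to zero.

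**Theorem 1.** *Suppose that each $w_j$ is at least $1/M$ on $\mathcal X$ and extends holomorphically, with modulus at most $M$, to the $1/M$-neighborhood of $\mathcal X$ in $\mathbb C^d$. Take any multinomial logistic experts with parameters bounded by $M$, and any $\varepsilon\le c$. By moving one intercept of each expert by at most $C\varepsilon$, one can obtain two models $p^+,p^-$ such that:*

*(i) for at least half of the indices $j$, we have $\|f_j^+(x)-f_j^-(x)\|>2\varepsilon$ for all $x\in\mathcal X$;*

*(ii) $\sup_{\mathcal X}\|p^+-p^-\|\le C\exp(-c(k^*)^{1/d})$.*

*Consequently, let $n\le c\exp(c(k^*)^{1/d})$ and fix any inputs $x_j$. Under one of the two models, with probability at least $1/3$, any given estimator misses at least a quarter of the values $f_j(x_j)$ by more than $\varepsilon$. This holds even if the gate is known.*

The proof is in Appendix A.1. The theorem covers softmax and sigmoid gates with inner product scores, with or without a temperature, when the parameters range over a compact set with $\tau\neq0$. It also covers the *squared* Euclidean score.

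## 4 Euclidean Affinity Score

**Problem setup.** We keep model (1). The statistician is given a number $k$ indicating the order of the number of experts, and we set $\Delta:=k^{-1/d}$.

**Assumptions.** Fix an integer $s\ge2d+3$ and constants $M,L\ge1$.

**(A.1)** The experts and the density $\pi$ of $X$ have $C^s(\mathcal X)$ norms at most $M$, and $\pi\ge1/M$.

**(A.2)** Each gating function has the form $w_j(x)=u_j(x)+\|x-\alpha_j\|v_j(x)$. The functions $u_j,v_j$ have $C^s(\mathcal X)$ norms at most $M$, and $w_j\ge1/M$ and $|v_j|\ge1/M$ on $\mathcal X$.

**(A.3)** The centers $\alpha_j$ lie in $[-1,1]^d$ and are at least $\Delta$ apart. Every point of $[-1,1]^d$ is within $L\Delta$ of a center.

**(A.4)** $\|f_j(\alpha_j)-p(\alpha_j)\|\ge1/M$ for every $j$.

All of $k^*,\pi,\alpha_j,u_j,v_j,f_j$ are unknown. Assumption (A.3) says that the centers are evenly spread, and it implies $k^*\asymp k$. Assumption (A.4) says that each expert differs from the mixture at its own center.

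Assumption (A.2) includes the gate of [18], namely $w_j=e^{\gamma_j}\sigma((\|\alpha_j-x\|+\beta_j)/\tau)$, with parameters in a compact set on which $\tau\ne0$. Indeed,
$$\sigma\Big(\frac{r+\beta}{\tau}\Big)=\frac12+\frac{\sinh(\beta/\tau)+r\cdot r^{-1}\sinh(r/\tau)}{2\,(\cosh(\beta/\tau)+\cosh(r/\tau))},$$
and even analytic functions of $r=\|x-\alpha_j\|$ are smooth in $x$. The Laplace gate $e^{-r}=\cosh r-\sinh r$ is included as well.

**Recovery on Voronoi cells.** An estimator *$\varepsilon$-recovers* the model if it returns exactly $k^*$ pairs $(\hat\alpha_j,\hat f_j)$ and, after relabeling,
$$\|\hat\alpha_j-\alpha_j\|\le\varepsilon\Delta,\qquad\sup_{B(\alpha_j,L\Delta)}\|\hat f_j-f_j\|\le\varepsilon\qquad\text{for all }j.$$
The ball contains the Voronoi cell of $\alpha_j$ in $[-1,1]^d$.

### 4.1 Upper bound

**Theorem 2.** *There is an estimator, computable in time polynomial in $n$, with the following property. Suppose that (A.1)–(A.4) hold, $k\ge C$, and $C\Delta^{s-2d-2}\le\varepsilon\le c$. If*
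$$n\ge C\,k^{5+4/d}\,\varepsilon^{-2}\log k,$$
*then it $\varepsilon$-recovers the model with probability at least $1-1/k$. The same holds if the true class probabilities differ from $p$ by at most $c\,\varepsilon k^{-2-2/d}$, uniformly on $\mathcal X$.*

The proof is in Appendix A.2. A positive lower limit on $\varepsilon$ is unavoidable, because smooth experts are not exactly identifiable. Indeed, let $\chi$ be a small vector-valued bump whose coordinates sum to zero, supported away from the centers. Replacing $(f_1,f_2)$ by $(f_1+w_2\chi,f_2-w_1\chi)$ leaves $p$ unchanged. Theorem 2 shows that the ambiguity on each expert's own cell vanishes as experts are added.

**Source of the exponent.** Across one cell, the cusp of $\|x-\alpha_j\|$ changes $p$ by order $\kappa:=\Delta/k$. This reveals the center and the product $v_j(f_j-p)$, up to normalization, but not the two factors. The factors are separated by the mixed terms $\|x-\alpha_j\|\,\|x-\alpha_l\|$ that the denominator of (1) creates. These have size $\kappa^2$. A cell contains about $n/k$ observations, so one needs $(k/n)^{1/2}\lesssim\varepsilon\kappa^2$. The logarithm pays for recovering all experts at once.

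### 4.2 Lower bound

**Theorem 3.** *Let $M,L$ be sufficiently large, $X$ uniform, $k\ge C$ and $\varepsilon\le c$. There is a family of models satisfying (A.1)–(A.4), with common centers, gating functions $e^{\gamma_j}\sigma(\|\alpha_j-x\|)$ and constant experts, for which the following holds. Every estimator that $\varepsilon$-recovers each member with probability at least $1/2$ needs*
$$n\ge c\,k^{5+4/d}\,\varepsilon^{-2}\log k.$$
*No output $\varepsilon$-recovers two distinct members, yet their class probabilities differ by at most $C\varepsilon k^{-2-2/d}$.*

The proof is in Appendix A.3. Thus both the sample size and the tolerance to misspecification in Theorem 2 are optimal. Knowing the centers, the link, the temperature and the parametric form of the experts saves at most a constant factor.

### 4.3 Recovery of whole experts

**Theorem 4.** *Fix $A>0$. Assume (A.1)–(A.4) with $s$ sufficiently large, and let $k\ge C$ and $k^{-A}\le\varepsilon\le c$. The constants and the required $s$ may depend on $A$ and on the expert family.*

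*(i) Suppose the experts are multinomial logistic with bounded parameters. Then $Ck^{5+6/d}\varepsilon^{-2}\log k$ samples suffice to estimate every $(a_j,b_j)$ within $\varepsilon$, together with its center within $\varepsilon\Delta$. For sufficiently large $M$, $L$ and parameter bound, this order is also necessary.*

*(ii) Suppose $f_j=f(\cdot\,;\vartheta_j)$, where $\vartheta_j$ lies in a fixed compact box $\Theta$ and $f$ is a known function, real analytic near $\mathcal X\times\Theta$. Then $(k/\varepsilon)^C$ samples suffice to estimate every expert within $\varepsilon$, uniformly on $\mathcal X$.*

*Both upper bounds hold with probability at least $1-1/k$ and are attained in polynomial time.*

The proof is in Appendix A.4. Part (ii) covers any fixed architecture with GELU, SiLU or tanh activations and a softmax output. It imposes no identifiability condition on the network weights.

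## 5 Discussion

With many experts, the smoothness of the affinity score decides whether expert recovery costs polynomially or exponentially many samples.

**Practical implications.**

*(I.1) The score matters more than the link.* Sigmoid and softmax links both fall under Theorem 1 with an inner product score, and both fall under Theorem 2 with a Euclidean score. A fixed temperature changes neither conclusion.

*(I.2) The cusp must be visible in the data.* Squaring the distance returns the model to Theorem 1. So does placing all centers a fixed distance outside the input space.

*(I.3) Fitting the class probabilities well does not certify the experts.* By Theorem 3, two Euclidean models can agree within $\mathcal O(k^{-2-2/d})$ while some of their experts differ by a constant.

**Limitations and Future Directions.** The dimension is fixed and at least two, and the separation is asymptotic in $k$. Our exponents for logistic and smooth experts are explicit, but the constants, including the number of test functions in the estimator, come from a compactness argument. We do not know whether the exponent $1/d$ in Theorem 1 is sharp. The lower bound in Theorem 4(i) uses the general gates of (A.2), so slopes may be cheaper under a known parametric gate. Unevenly spread centers, temperatures that shrink with $k$, and sparse routing remain open.

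## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 1

For $t\in[-1,1]^{k^*}$, let $p_t$ be the model obtained by adding $C_1\varepsilon t_j$ to the first intercept of expert $j$. Choose $C_1$ large, and then $c\le1/C_1$. Whenever $|t_j|=1$, the $j$-th experts of $p_t$ and $p_{-t}$ differ by more than $2\varepsilon$ everywhere.

On a complex neighborhood of $\mathcal X$ that does not depend on $k^*$, we have $\operatorname{Re}w_j\ge1/(2M)$, and all logits have imaginary part at most $\pi/3$ in modulus. The coordinates of $p_t$ are holomorphic there and bounded by $4M^2$. Hence their tensor Chebyshev coefficients of multi-index $\nu$ are $\mathcal O(e^{-c|\nu|})$.

Let $J:=\lfloor(k^*/2K)^{1/d}\rfloor$. If $J=0$, any vertex $t$ gives (i) and (ii). Otherwise put $R:=KJ^d\le k^*/2$. The coefficients of $p_t-p_{-t}$ with all indices below $J$ define a continuous odd map from the cube to $\mathbb R^R$.

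The $R$-skeleton of the cube is $(R-1)$-connected, and $t\mapsto-t$ acts freely on it. By the Borsuk–Ulam theorem, every continuous odd map from such a space to $\mathbb R^R$ has a zero [13, Section 5.3]. At this zero, at least $k^*-R$ coordinates equal $\pm1$, and $\|p_t-p_{-t}\|\le Ce^{-cJ}$. This proves (i) and (ii).

The laws of the two samples are within $Cne^{-cJ}$ in total variation, which is at most $1/3$ for the stated $n$. By (i), no output makes fewer than $k^*/4$ errors under both models. The last claim follows. ∎

### A.2 Proof of Theorem 2

Put $\kappa:=\Delta^{d+1}$ and $\eta:=\varepsilon/C'$, for a large constant $C'$. We may assume that $\eta$ and $\Delta$ are small, and that
$$\Delta^s\le\eta\kappa^2,\qquad n\Delta^d\eta^2\kappa^4\ge C\log k.\tag{2}$$

Replace each $f_j$ by $\pi f_j$, and $p$ by $\pi p$, extended by zero outside $\mathcal X$. Then (1) still holds on $\mathcal X$, and $p$ is the joint density of $(X,Y)$. It suffices to estimate the new $f_j$ within $\mathcal O(\eta)$, since dividing by the sum of the coordinates restores the old one. Define
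$$Z:=\Delta^d\sum_lw_l,\qquad N:=\Delta^d\sum_lw_lf_l,\qquad\zeta_j:=\frac{v_j(f_j-p)}{Z}(\alpha_j).$$
On $\mathcal X$ we have $p=N/Z$ and $Z\asymp1$, and $N,Z,p$ are $C$-Lipschitz. By (A.4), $\|\zeta_j\|\asymp1$.

Let $b:=s+d+2$. For $\|a\|\ge1/2$, let $T_a$ be the Taylor polynomial of degree $b$ of $y\mapsto\|y-a\|$ at the origin. For $\|a\|<1/2$, let $T_a:=0$. Put $\rho_a(y):=\|y-a\|-T_a(y)$. Then
$$|\rho_a(y)|+\|\nabla_a\rho_a(y)\|\le C\langle y\rangle^{b+1}\langle a\rangle^{-b}\qquad(a\ne y,\ \|a\|\ne1/2).\tag{3}$$
For $\|y\|\le\|a\|/2$ this is Taylor's theorem, and otherwise one bounds each term separately. The case $\|a\|<1/2$ is immediate.

Below, $D\ge2b+2$ is an integer bounding all polynomial degrees and growth exponents. It depends only on $d$ and $s$, since the expansions that determine it do not involve the operator defined next. A polynomial has *size* $\delta$ if its degree is at most $D$ and its coefficients are $\mathcal O(\delta)$. We write $\mathcal O_*(\delta)$ for a function bounded by $C\delta\langle y\rangle^D$.

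Let $\Lambda$ be the Fourier multiplier $\|\xi\|^\omega$, where $\omega:=2D+d+1$. Its kernel is homogeneous of degree $-d-\omega$ and smooth off the origin. Hence, for $\psi\in C_c^\infty(\mathbb R^d)$, the function $\Lambda\psi$ and its derivatives are $\mathcal O(\langle y\rangle^{-d-\omega})$. We need two lemmas, proved in Appendix B.

**Lemma 1.** *For every polynomial $P$ of degree at most $D$ and every $\psi\in C_c^\infty$,*
$$\int\Lambda\psi\cdot P=0,\qquad\int\Lambda\psi(y)\,\|y-a\|\,P(y-a)\,dy=(Q_P(\partial)\psi)(a).$$
*Here $P\mapsto Q_P$ is an injective linear map that sends homogeneous polynomials of degree $i$ to homogeneous polynomials of degree $2D-i$.*

Thus $\Lambda\psi$ annihilates polynomial multiples of a single distance function whose center lies outside the support of $\psi$. The next lemma shows that it detects products of distances. Fix a smooth bump supported in the unit ball with nonzero integral. Let $\psi^{(1)},\psi^{(2)},\dots$ enumerate its translates and dilates to the balls $B(o_i,r_i)$ with rational centers and radii.

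**Lemma 2.** *For every $C_1$ there are $I\in\mathbb N$ and $c_1>0$ with the following property. Suppose that:*

- *$\{y_l\}$ is a finite $1$-separated set with $\|y_1\|\le1/4$ and at least three points in $B(0,C_1)$;*
- *$\zeta_l\in\mathbb R^K$ satisfy $1/C_1\le\|\zeta_l\|\le C_1$;*
- *$t_l$ are polynomials of degree at most $D$ with coefficients bounded by $C_1\langle y_l\rangle^{s+1}$, and $t_1$ has a coefficient of modulus at least $1/C_1$.*

*Put $g:=\sum_l\zeta_l\rho_{y_l}$ and $h:=\sum_lt_l\rho_{y_l}$. Then, for some $i\le I$, the ball $B(o_i,3r_i)$ contains no $y_l$ and $\|\int\Lambda\psi^{(i)}gh\|\ge c_1$.*

**Step 1: The statistics.** For $z\in\mathcal X$ and $\delta\in\{\Delta,\Delta^2\}$, define
$$S_{z,\delta}(\varphi):=\int\varphi(y)p(z+\delta y)\,dy,\qquad\hat S_{z,\delta}(\varphi):=\frac1{n\delta^d}\sum_{i=1}^n\varphi\Big(\frac{X_i-z}\delta\Big)e_{Y_i}.$$
We will use a finite list of test functions $\psi$ that does not depend on $k$ or $\varepsilon$. Let $\varphi$ range over the functions $y^\nu\Lambda\psi(y)$ and $y^\nu\Lambda\psi(y)\|y-a\|/\langle a\rangle$, with $|\nu|<s$ and $\|a\|\le C/\Delta$.

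These functions are uniformly bounded, uniformly integrable, and Lipschitz in $(y,a)$. The variable $\delta^{-d}\varphi((X-z)/\delta)$ therefore has range and variance $\mathcal O(\delta^{-d})$. Apply Bernstein's inequality, (2), and a union bound over a net of $k^{C}$ pairs $(z,a)$. With probability at least $1-1/k$,
$$\|\hat S_{z,\delta}(\varphi)-S_{z,\delta}(\varphi)\|\le C\eta\kappa^2(\Delta/\delta)^{d/2}\qquad\text{for all }z,\delta,\varphi.\tag{4}$$
The permitted misspecification adds a bias of $\mathcal O(\eta\kappa^2)$, so (4) holds in that case too. The rest of the proof is deterministic given (4).

**Step 2: Locating the centers.** Fix $z\in[-3/2,3/2]^d$. At most one center lies within $\Delta/4$ of $z$. Suppose $\alpha_j$ does, and put $r:=\|x-\alpha_j\|$. Write $N=N_0+\Delta^drv_jf_j$ and $Z=Z_0+\Delta^drv_j$. Multiplying both by $Z_0-\Delta^drv_j$ gives
$$p=\frac{N_0Z_0-\Delta^{2d}r^2v_j^2f_j}{Z_0^2-\Delta^{2d}r^2v_j^2}+\Delta^dr\,\frac{v_j(f_jZ_0-N_0)}{Z_0^2-\Delta^{2d}r^2v_j^2}.$$
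On $B(z,\Delta/8)$, the derivatives of order $i\le s$ of both fractions are $\mathcal O(\Delta^{-i})$. The second fraction equals $\zeta_j$ at $\alpha_j$. With $\alpha_j=z+\Delta^2a$, Taylor's theorem yields
$$p(z+\Delta^2y)=P(y)+\Delta^{d+2}\|y-a\|R(y-a)+\mathcal O_*(\Delta^s),\tag{5}$$
where $P$ and $R$ have degree less than $s$. If $\|a\|\le2$, we expand the second fraction at $\alpha_j$, so that $R(0)=\zeta_j$ and the other coefficients of $R$ are $\mathcal O(\Delta)$. Otherwise we expand at $z$.

Formula (5) also holds for $\|y\|>1/(8\Delta)$, where every term is $\mathcal O_*(\Delta^s)$. If no center is near $z$, it holds with $R=0$. By Lemma 1, (2) and (4),
$$\Gamma_z(\psi):=\Delta^{-d-2}\hat S_{z,\Delta^2}(\Lambda\psi)=(Q_R(\partial)\psi)(a)+\mathcal O(\eta\Delta^{d/2}).$$

Choose $\psi_0$ supported in the open unit ball, with $Q_1(\partial)\psi_0=1$ near $0$. For $u\le d$, choose $\psi_u$ equal on $B(0,2)$ to a homogeneous polynomial of degree $2D+1$ with $Q_1(\partial)\psi_u=y^{(u)}$. This is possible because, by rotation invariance, $Q_1(\partial)$ is a nonzero multiple of the $D$-th power of the Laplacian. Up to the error $\mathcal O(\eta\Delta^{d/2})$, we have:

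- $\Gamma_z(\psi_0)=0$, unless there is a center with $\|a\|<1$;
- $\Gamma_z(\psi_0)=\zeta_j+\mathcal O(\Delta)$ if $\|a\|\le\eta$;
- $\Gamma_z(\psi_u)=\zeta_ja^{(u)}+\mathcal O(\Delta\|a\|^2)$ if $\|a\|\le1$.

Scan a grid of covering radius $\eta\Delta^2$. Accept $z$ if $\|\Gamma_z(\psi_0)\|\ge c$ and $\max_u\|\Gamma_z(\psi_u)\|\le C\eta$. For suitable constants, the grid point nearest each center is accepted, and every accepted point is within $\mathcal O(\eta\Delta^2)$ of a center. A maximal $\Delta/2$-separated set of accepted points therefore consists of exactly $k^*$ points $\hat\alpha_j$, and
$$\|\hat\alpha_j-\alpha_j\|\le\eta\Delta.\tag{6}$$

**Step 3: Candidate denominators.** We look for a denominator whose product with $p$ has no mixed terms. Let $B_j:=B(\hat\alpha_j,4L\Delta)$. Given polynomials $U_j,V_j$ of degree less than $s$, put
$$\hat Z_j(x):=U_j(x)+\Delta^d\sum_l\|x-\hat\alpha_l\|V_l(x).$$
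Call $(U_j,V_j)_j$ a *candidate* if it satisfies the following linear constraints:

(a) all coefficients are bounded by $C_0$, and $\hat Z_j(\hat\alpha_j)\ge1/C_0$;

(b) $|\partial^\nu(U_j-U_l)(\hat\alpha_j)|\le C_0\Delta^{s-|\nu|}$ whenever $|\nu|<s$ and $\hat\alpha_l\in B_j$.

We measure how far a candidate is from a smooth multiple of $Z$ by
$$\lambda_j:=V_j/v_j,\qquad E_j:=\sup_{B_j}|\lambda_j-\hat Z_j/Z|,\qquad E:=\eta+\max_jE_j.$$
The functions $\lambda_j$ are bounded in $C^s(\mathcal X)$, and $E=\mathcal O(1)$.

For large $C_0$ there is a candidate with $E=\mathcal O(\eta)$. To see this, let $V_l$ be the Taylor polynomial of $v_l$ at $\alpha_l$. By the Leibniz rule,
$$U:=\Delta^d\sum_l\big(u_l+\|x-\alpha_l\|(v_l-V_l)\big)$$
is bounded in $C^s$. Let $U_j$ be its Taylor polynomial at $\hat\alpha_j$. Then (b) holds. By (2) and (6), $\hat Z_j=Z+\mathcal O(\eta)$ and $\lambda_j=1+\mathcal O(\eta)$ on $B_j$. This gives (a) and $E=\mathcal O(\eta)$.

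**Step 4: A local expansion.** Fix any candidate and any $j$. Use the coordinate $y=(x-\hat\alpha_j)/\Delta$, in which the true and estimated centers become $y_l$ and $\hat y_l$. A tilde denotes the Taylor polynomial of degree $s-1$ at $y=0$.

We claim that there are polynomials $P,q,\mu$ of size $1$ such that, with
$$t_l:=V_l-\mu\tilde v_l,\qquad g:=\sum_l\zeta_l\rho_{y_l},\qquad h:=\sum_lt_l\rho_{y_l},$$
the following expansion holds on $\mathbb R^d$:
$$\begin{aligned}p\hat Z_j={}&P+\kappa\sum_l\|y-y_l\|\,\mu\tilde v_l(\tilde f_l-q)+\kappa\sum_l\|y-\hat y_l\|\,qV_l\\&+\kappa^2gh+\mathcal O_*\big(\kappa^2(\eta+\Delta E)\big).\end{aligned}\tag{7}$$
We claim also that
$$t_l\text{ has size }E\langle y_l\rangle^{s+1},\qquad\sup_{B_j}|t_j|\ge cE_j-C\kappa E.\tag{8}$$

Work first on $\|y\|\le1/(2\Delta)$, which lies inside $\mathcal X$. Splitting each distance as $T+\rho$ gives
$$Z=Z^\circ+\kappa\sum_l\tilde v_l\rho_{y_l}+\mathcal O_*(\Delta^s),\qquad N=N^\circ+\kappa\sum_l\tilde v_l\tilde f_l\rho_{y_l}+\mathcal O_*(\Delta^s),$$
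$$\hat Z_j=\hat Z^\circ+\kappa\sum_lV_l\rho_{\hat y_l}.$$
Here $Z^\circ:=\Delta^d\sum_l\tilde u_l+\kappa\sum_lT_{y_l}\tilde v_l$, and $N^\circ,\hat Z^\circ$ are defined likewise.

The constant coefficient of $T_{y_l}$ is $\mathcal O(1/\Delta)$, its other coefficients are $\mathcal O(1)$, and $\kappa k^*=\mathcal O(\Delta)$. So the three polynomials have bounded constant terms, and their other coefficients are $\mathcal O(\Delta)$. Moreover, $Z^\circ(0)=Z(\hat\alpha_j)+\mathcal O(\kappa)\ge c$. Define
$$W:=\frac1{Z^\circ(0)}\sum_{i<s}\Big(1-\frac{Z^\circ}{Z^\circ(0)}\Big)^i,\qquad q:=N^\circ W,\qquad\mu:=\hat Z^\circ W.$$
Then $Z^\circ W=1+\mathcal O_*(\Delta^s)$ and $q=p(\hat\alpha_j)+\mathcal O_*(\Delta)$.

By Lipschitz continuity, $\tilde v_l(\tilde f_l-q)/Z=\zeta_l+\mathcal O_*(\Delta\langle y_l\rangle)$. By separation, $\sum_l\langle y_l\rangle^{s+1-b}\le C$. Together with (2), (3) and (6), these facts give
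$$\frac{N-qZ}{Z}=\kappa\big(g+\mathcal O_*(\Delta)\big),\qquad\hat Z_j-\mu Z=\kappa\big(h+\mathcal O_*(\eta)\big).\tag{9}$$

We now prove (8). By (A.3), $\alpha_j$ and $\alpha_l$ are joined by a chain of $\mathcal O(\langle y_l\rangle)$ centers with steps at most $3L\Delta$. For consecutive indices $i,i'$, the definition of $E$ and constraint (b) give $|\lambda_i-\lambda_{i'}|\le CE$ on $B(\hat\alpha_i,\Delta/2)$.

This difference is bounded in $C^s$, and $\Delta^s\le E$. Its Taylor polynomial in the variable $y-\hat y_i$ therefore has size $E$. Hence $|\lambda_i-\lambda_{i'}|\le CE\langle y_l\rangle^s$ on $B_j$. Summing along the chain,
$$\sup_{B_j}|\lambda_l-\lambda_j|\le CE\langle y_l\rangle^{s+1}.$$

Let $E':=\sup_{B_j}|\lambda_j-\mu|$. On $B_j$ we have $t_l=v_l(\lambda_l-\mu)+\mathcal O(\Delta^s)$, so $t_l$ has size $(E+E')\langle y_l\rangle^{s+1}$. By (9),
$$|E'-E_j|\le\sup_{B_j}|\hat Z_j/Z-\mu|\le C\kappa(E+E').$$
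It follows that $E'\le2E$ and $E'\ge E_j-C\kappa E$. This proves (8), and shows that $h=\mathcal O_*(E)$.

To prove (7), use the exact identity
$$p\hat Z_j=\mu(N-qZ)+q\hat Z_j+\frac{N-qZ}{Z}\,(\hat Z_j-\mu Z).$$
In the first term, replace $u_l,v_l,f_l$ by their Taylor polynomials, at a cost of $\mathcal O_*(\Delta^s)$. In the last term, use (9). This gives (7) for $\|y\|\le1/(2\Delta)$. Outside that ball, all terms have uniformly polynomial growth and $1\le C\Delta^s\langle y\rangle^s$. Hence (7) holds everywhere after enlarging $D$.

**Step 5: The linear program.** By (A.3), every center has two others within distance $\mathcal O(\Delta)$. If $E_j\ge E/2$, then by (8) the data $(y_l,\zeta_l,t_l/E)$ satisfy the hypotheses of Lemma 2, with $j$ as the distinguished index. The constant $C_1$ does not depend on the test functions. Fix the resulting $I$ and $c_1$.

Call $(j,i)$ *admissible* if $i\le I$ and, in the coordinate centered at $\hat\alpha_j$, the ball $B(o_i,2r_i)$ contains no $\hat y_l$. The estimator chooses a candidate minimizing
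$$\max_{(j,i)\text{ admissible}}\big\|\hat S_{\hat\alpha_j,\Delta}(\Lambda\psi^{(i)}\cdot\hat Z_j)\big\|_\infty.\tag{10}$$
This is a linear program in $\mathcal O(k)$ variables.

The function $\Lambda\psi\cdot\hat Z_j$ is a linear combination of the functions in Step 1, with total weight $\mathcal O(1+\kappa\sum_l\langle\hat y_l\rangle)=\mathcal O(1)$. So (4) applies to it, simultaneously for all candidates. For an admissible pair and small $\eta$, the support of $\psi^{(i)}$ contains no $y_l$ and no $\hat y_l$. Lemma 1 then removes the first line of (7), and
$$\hat S_{\hat\alpha_j,\Delta}(\Lambda\psi^{(i)}\cdot\hat Z_j)=\kappa^2\Big(\int\Lambda\psi^{(i)}gh+\mathcal O(\eta+\Delta E)\Big).\tag{11}$$

The candidate constructed in Step 3 has $h=\mathcal O_*(\eta)$. Hence the minimum of (10) is $\mathcal O(\kappa^2\eta)$.

Now consider a minimizer. Either $E\le2\eta$, or some $j$ has $E_j\ge E/2$. In the second case Lemma 2 provides an index $i$ with $\|\int\Lambda\psi^{(i)}gh\|\ge c_1E$, and $(j,i)$ is admissible by (6). Then (11) gives $c_1E\le C(\eta+\Delta E)$. In both cases,
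$$E=\mathcal O(\eta).\tag{12}$$

**Step 6: Reading off the experts.** By the injectivity in Lemma 1, there are test functions $\phi_\nu$, $|\nu|\le D$, supported in $B(0,1/2)$, such that $(Q_P(\partial)\phi_\nu)(0)$ is the coefficient of $y^\nu$ in $P$. For the minimizer, define
$$F_j(y):=\kappa^{-1}\sum_{|\nu|\le D}\hat S_{\hat\alpha_j,\Delta}(\Lambda\phi_\nu\cdot\hat Z_j)\,y^\nu.$$
In the first line of (7), only the terms with $l=j$ contribute. Since $\hat y_j=0$ and $\|y_j\|\le\eta$, equations (4), (7), (8) and (12) give, on $B_j$,
$$F_j=\mu\tilde v_j(\tilde f_j-q)+qV_j+\mathcal O(\eta)=V_j\tilde f_j-t_j(\tilde f_j-q)+\mathcal O(\eta)=V_jf_j+\mathcal O(\eta).$$
By (a) and (12), $|V_j|\ge c$ on $B_j$. Hence $\hat f_j:=F_j/V_j$ is within $\mathcal O(\eta)$ of $f_j$ on $B_j\supset B(\alpha_j,L\Delta)$.

The procedure scans a grid of polynomial size and solves one linear program. It evaluates finitely many fixed functions, and inverse polynomial precision preserves (4). It therefore runs in time polynomial in $n$. ∎

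### A.3 Proof of Theorem 3

**Step 1: Localized sums.** Let $m:=d+3$. Define the Thue–Morse signs [1] $\theta_0,\dots,\theta_{2^m-1}\in\{\pm1\}$ by
$$\sum_i\theta_it^i=\prod_{l<m}(1-t^{2^l}).$$
Take as centers a regular grid spanning $[-1,1]^d$, with spacing $\delta\in[\Delta,2\Delta]$ and a multiple of $2^m$ points on each axis.

Put $w(x):=\sigma(\|x\|)$. On bounded sets, its derivatives of order $m$ are $\mathcal O(\|x\|^{1-m})$. Therefore, for $u\in\{1,2\}$,
$$\Big|\sum_i\theta_i\,w(x-\alpha-i\delta e_u)\Big|\le C\Delta\Big\langle\frac{x-\alpha}\Delta\Big\rangle^{1-m}.\tag{13}$$
Near $\alpha$, this follows from $\sum_i\theta_i=0$ and Lipschitz continuity. Away from $\alpha$, the sum is a finite difference of order $m$.

**Step 2: The models.** Partition the grid into blocks $\{z+\delta(ie_1+i'e_2):0\le i,i'<2^m\}$. There are order $k$ blocks. Put $\varphi_\pm:=\sigma(1\pm C_2\varepsilon)-1/2$, with $C_2$ chosen so that $\varphi_+-\varphi_->2\varepsilon$.

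In the base model, the center $\alpha$ with indices $(i,i')$ has gating function $w(x-\alpha)/\varphi_{\theta_{i'}}$. Its expert gives class 1 probability $1/2+\theta_i\varphi_{\theta_{i'}}$ and splits the rest equally. For each block $\mathcal B$, form a model $p_{\mathcal B}$ by exchanging $\varphi_+$ and $\varphi_-$ within $\mathcal B$. No output $\varepsilon$-recovers two of these models.

In all of them, the probability of class 1 is
$$\frac12+\frac{\sum_\alpha\theta_{i(\alpha)}\,w(x-\alpha)}{\sum_jw_j(x)}.$$
The numerator is the same for every model. It is $\mathcal O(\Delta)$ by (13), since $m-1>d$. The denominator is of order $k$. Thus (A.4) holds, and (A.1)–(A.3) are immediate.

**Step 3: Fano's inequality.** The exchange in the block $\mathcal B$ with corner $z$ changes the denominator by
$$\Big(\frac1{\varphi_-}-\frac1{\varphi_+}\Big)\sum_{\alpha\in\mathcal B}\theta_{i'(\alpha)}\,w(x-\alpha).\tag{14}$$
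With $y:=(x-z)/\Delta$, this is $\mathcal O(\varepsilon\Delta\langle y\rangle^{1-m})$ by (13). Hence, with $p$ the base model and $\kappa=\Delta/k$,
$$\|p_{\mathcal B}(x)-p(x)\|\le C\varepsilon\kappa^2\langle y\rangle^{-d-1}.\tag{15}$$
This proves the last assertion of the theorem.

All class probabilities are bounded below. So the Kullback–Leibler divergence of $n$ observations under $p_{\mathcal B}$ from the base model is at most $Cn\varepsilon^2\kappa^4\Delta^d$. Fano's inequality for order $k$ hypotheses forces this to be at least $c\log k$. Since $\kappa^4\Delta^d=k^{-5-4/d}$, the proof is complete. ∎

### A.4 Proof of Theorem 4

**Part (i).** Apply Theorem 2 with accuracy $c\varepsilon\Delta$, which is allowed for large $s$. The log-odds of $\hat f_j$ at $\hat\alpha_j$ and at $\hat\alpha_j+\Delta e_u/2$, $u\le d$, then determine $(a_j,b_j)$ within $\varepsilon$.

For the lower bound, repeat Appendix A.3, using
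$$\varphi_\pm(x):=\sigma\big(1\pm2\varepsilon(x^{(1)}-z^{(1)})\big)-\tfrac12$$
in the block with corner $z$. The experts are multinomial logistic, and the gating functions satisfy (A.2). An exchange moves a slope by $4\varepsilon$. The first factor in (14) is now $\mathcal O(\varepsilon\Delta\langle y\rangle)$. Since $2-m=-d-1$, the bound (15) gains a factor $\Delta$. Fano's inequality gives $n\ge ck^{5+6/d}\varepsilon^{-2}\log k$.

**Part (ii).** For $\vartheta,\vartheta'\in\Theta$, $\alpha\in[-3/2,3/2]^d$ and $\delta\in[0,1/2]$, define
$$G_1:=\max_{B(\alpha,\delta)}\|f(\cdot\,;\vartheta)-f(\cdot\,;\vartheta')\|,\qquad G_2:=\delta\max_{\mathcal X}\|f(\cdot\,;\vartheta)-f(\cdot\,;\vartheta')\|.$$
These are continuous subanalytic functions on a compact box. By analyticity, $G_1=0$ implies $G_2=0$. Under these conditions, the Łojasiewicz inequality [3, Theorem 6.4] gives $G_1\ge cG_2^\nu$ for some $\nu\ge1$.

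Apply Theorem 2 with accuracy $c(\varepsilon\Delta)^\nu$. Fit $\vartheta_j$ to $\hat f_j$ on $B(\hat\alpha_j,\Delta/2)$ by exhaustive search, using grids of that mesh in both $\vartheta$ and $x$. The inequality shows that the fitted expert is within $\varepsilon$ of $f_j$ on $\mathcal X$. ∎

## Appendix B. Proofs of Auxiliary Results

Both proofs use the following fact. Let $H\neq0$ be a homogeneous polynomial of degree $i$. Then $\|y\|H(y)$ is not a polynomial, because it is homogeneous of degree $i+1$ but has parity $(-1)^i$. Its Fourier transform is therefore not supported at the origin. Off the origin, that transform is a constant multiple of $H(\partial)\|\xi\|^{-d-1}$, which is homogeneous of degree $-d-1-i$.

### B.1 Proof of Lemma 1

By linearity and translation, take $a=0$ and $P=H\ne0$ homogeneous of degree $i\le D$. The functional $\psi\mapsto\int\Lambda\psi\,\|y\|H$ converges absolutely. It is a tempered distribution, homogeneous of degree $i+1-\omega$, so its Fourier transform is homogeneous of degree $2D-i$.

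Off the origin, this transform is a nonzero multiple of $\|\xi\|^{2D+d+1}H(\partial)\|\xi\|^{-d-1}$. That function is a polynomial, because $i\le D$, and it is nonzero by the fact above. The difference between the transform and this polynomial is supported at the origin and homogeneous of degree greater than $-d$. Hence it vanishes. This gives the second formula, the degrees, and the injectivity.

Likewise, the Fourier transform of $\psi\mapsto\int\Lambda\psi\,H$ is supported at the origin and homogeneous of degree $2D+1-i>-d$, so it vanishes. ∎

### B.2 Proof of Lemma 2

**Step 1: Passing to a limit.** Suppose the lemma fails, and take counterexamples with $I\to\infty$ and $c_1\to0$. Order the points by norm. Along a diagonal subsequence, each $(y_l,\zeta_l,t_l)$ converges, or $y_l$ escapes to infinity or is absent. The limit is a possibly infinite configuration obeying the same bounds. It has at least three points, and $t_1\neq0$.

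By (3) and separation, the series defining $g$ and $h$ have uniformly small tails on compact sets, and $\|gh\|\le C\langle y\rangle^{2D}$. Write $F:=gh$ for the limit. By dominated convergence, $\int\Lambda\psi^{(i)}F=0$ whenever $B(o_i,3r_i)$ contains no limit point $y_l$. These bumps form an approximate identity. Hence the distribution $\Lambda F$ vanishes on $\mathbb R^d\setminus\{y_l\}$.

The bound on $\rho_a$ in (3) also holds for complex $y$ with $\|y\|\le\|a\|/4$. Therefore $g$ and $h$ are real analytic away from the points $y_l$.

**Step 2: Each cusp has a polynomial coefficient.** Fix $j$ and put $r:=\|y-y_j\|$. Write $g=\zeta_jr+g_j$ and $h=t_jr+h_j$. The functions $g_j,h_j$ are real analytic on $\Omega_j:=\mathbb R^d\setminus\{y_l:l\ne j\}$. Thus
$$F=r\,\Phi+(\text{a function analytic on }\Omega_j),\qquad\Phi:=\zeta_jh_j+t_jg_j.$$
Translate so that $y_j=0$. Let $\chi$ be a smooth cutoff equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$.

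The distribution $\Lambda(\chi F)$ is smooth off the origin, and all its derivatives are $\mathcal O(\|y\|^{-d-\omega})$ at infinity. On $0<\|y\|<1/4$ it equals $-\Lambda((1-\chi)F)$, which is smooth across the origin. Hence $\Lambda(\chi F)$ is the sum of a distribution supported at $0$ and a smooth function with integrable derivatives. Taking Fourier transforms,
$$\|\xi\|^\omega\,\widehat{\chi F}(\xi)=\text{polynomial}+\text{rapidly decreasing function}.\tag{16}$$

Let $H_i$ be the homogeneous term of degree $i$ in the Taylor series of $\Phi$. For every $J$, the function $\chi F-\chi\sum_{i\le J}rH_i$ is compactly supported and of class $C^{J+1}$. Also, $\widehat{\chi rH_i}-\widehat{rH_i}$ decreases rapidly at infinity, because all high derivatives of $(1-\chi)rH_i$ are integrable. So (16) gives
$$\sum_{i\le J}\|\xi\|^\omega\,\widehat{rH_i}(\xi)=\text{polynomial}+\mathcal O(\|\xi\|^{\omega-J-1})\qquad(\|\xi\|\to\infty).$$
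The $i$-th term is homogeneous of degree $2D-i$. Compare powers along each ray, taking $J$ arbitrarily large. Every term of negative degree must vanish off the origin, so $H_i=0$ for all $i>2D$.

Since $\Phi$ is analytic, it equals a polynomial near $y_j$. Since $d\ge2$, the set $\Omega_j$ is connected, so $\Phi$ equals that polynomial on all of $\Omega_j$.

**Step 3: Contradiction.** Near another point $y_l$, we have
$$\Phi=\|y-y_l\|\,(\zeta_jt_l+t_j\zeta_l)+\text{an analytic function}.$$
A nonzero polynomial multiple of $\|y-y_l\|$ is not smooth at $y_l$, as restriction to a suitable line shows. Therefore
$$\zeta_jt_l+t_j\zeta_l=0\qquad\text{for all }j\ne l.$$
Taking $j=1$ gives $t_1\zeta_l=-t_l\zeta_1$. Since $t_1$, $\zeta_2$ and $\zeta_3$ are nonzero, so are $t_2$ and $t_3$. But then
$$0=t_1(\zeta_2t_3+t_2\zeta_3)=-2t_2t_3\zeta_1\ne0,$$
a contradiction. ∎
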